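# Exactly Safe Learning for Online Nonlinear Control with Generic Barrier Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier functions (CBFs) can be combined with optimistic exploration to control an unknown nonlinear system with $\widetilde O(\sqrt T)$ regret over $T$ episodes. However, the learner then obeys a weaker constraint than its benchmark: an initial model error $\epsilon$ lets it miss an $L$-Lipschitz barrier inequality by $L\epsilon$. Known ways of removing such violations need geometric structure that nonlinear features may lack. In this paper, we ask for which values of the *margin* in the barrier inequality the violation can be removed without such structure. For $r$ arbitrary bounded features and a tolerated violation $v\ge0$, we show that 1) on every system, regret $\widetilde O(\sqrt T)$ is attainable at all margins outside a set of measure $r(L\epsilon-v)_+$, and this measure is exactly optimal, and 2) if the bound must hold uniformly over systems, the optimal rate at most of the margins is $\min\{T^{2/3},\sqrt{T/v}\}$, up to logarithms. One algorithm attains both upper bounds, with one planning call per episode.

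**Keywords:** Safe reinforcement learning · Control barrier functions · Regret bounds

## 1 Introduction

A controller that learns on a physical system must respect constraints that depend on the dynamics it is learning. CBFs [2, 4] reduce safety to one inequality per time step. Luo, Sun and Kapoor [10] add a margin to this inequality to absorb Gaussian noise, and combine it with the optimistic algorithm LC³ [9] for dynamics that are linear in $r$ known features. Starting from a calibrated model with uniform error $\epsilon$, they obtain $\widetilde O(\sqrt T)$ regret against the best policy satisfying the true inequality. Their learner is only guaranteed to satisfy that inequality up to $O(L\epsilon)$.

On the other hand, per-step constraints can be met exactly, with $\widetilde O(\sqrt T)$ regret, under structural assumptions. These include star-convex feature sets [3, 15] and linear dynamics with quadratic costs [8]. The closest work, by Roknilamouki et al. [12], replaces star-convexity by two local conditions: a ball of features around a safe action, and line segments of features near the constraint boundary. For cumulative constraints, Wendl et al. [19] bound regret given a suitable prior policy and a strictly feasible optimum.

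Without such structure, existing guarantees allow a cumulative violation of order $\sqrt T$ [18, 20], or compete only with the policies that can be reached by safe expansion [5, 17]. Some concession is necessary, since the best action may be impossible to certify without trying it. Saligrama [14] studies this tension between adaptation and safety over an uncertainty set.

These works treat the constraint as fixed. But the margin in [10] is a continuous design parameter, which suggests a question that, to our knowledge, has not been asked: *on a given system, at how many margins is exact safety incompatible with low regret?* The learner must enlarge its certified set through ever finer accuracy scales and could get stuck at any of them, so one might expect systems on which every margin fails. We show that, apart from a null set, failure is confined to $r$ intervals of length $L\epsilon$. Treating one parameter as generic is in the spirit of smoothed analysis [16] and of Bourgain's choice of a regular radius for Bohr sets [6].

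Our **main contributions** are: 1) an algorithm that satisfies the true barrier inequality at every margin and has $\widetilde O(\sqrt T)$ regret against the global constrained optimum outside a set of margins of measure $rL\epsilon$, with no convexity or continuity of the features, actions or costs; 2) a bound, uniform over systems, for each tolerated violation; and 3) lower bounds matching the measure of the exceptional set and the dependence on $T$ and on the tolerance.

## 2 Preliminaries

### 2.1 Dynamical System and Policies

As in [9, 10], the state $x_h\in\mathbb R^n$ and input $u_h\in\mathcal U$ obey
$$x_{h+1}=\hat f(x_h,u_h)+W^\star\phi(x_h,u_h)+\varepsilon_h,\qquad h=0,\dots,H-1, \tag{1}$$
from a fixed $x_0$. The noise is i.i.d. $\mathcal N(0,\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2))$ with $0<\underline\sigma\le\sigma_i\le\bar\sigma$. Only $W^\star\in\mathbb R^{n\times r}$ is unknown. The maps $\hat f,\phi$ and the cost $c$ are Borel, with $\|\phi\|_2\le1$ and $0\le c\le1$. We write $z_h=(x_h,u_h)$, $\phi_h=\phi(z_h)$ and $\|\phi\|_Q^2=\phi^\top Q\phi$.

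A policy chooses $u_h$ as a Borel function of $x_0,\dots,x_h$. Its expected total cost under (1) is $J(\pi)$. Transition densities are positive, so "almost surely" (a.s.) has the same meaning under every parameter $W$.

### 2.2 Discrete-time Barrier Constraints with a Margin

Let the safe set be $\{h^s\ge0\}$, where $h^s$ is $L$-Lipschitz, and fix $\eta\in(0,1)$. Define the *slack*
$$s_W(x,u)=h^s\big(\hat f(x,u)+W\phi(x,u)\big)-(1-\eta)h^s(x),\qquad s=s_{W^\star}.$$
It satisfies
$$|s_W(z)-s_{W'}(z)|\le L\|(W-W')\phi(z)\|_2. \tag{2}$$
The barrier inequality with *margin* $m$ is $s(z_h)\ge m$. The margin used in [10] is $m_0=L\bar\sigma\sqrt{2n\ln(Hn/\delta_s)}$, where the designer chooses the risk $\delta_s$. We recall its purpose.

**Proposition 1 (Safety from the barrier inequality, after [10]).** *Let $h^s(x_0)\ge0$, $m\ge m_0$ and $v\ge0$. If a policy has $s(z_h)\ge m-v$ a.s. for all $h$, then with probability at least $1-\delta_s$ we have $h^s(x_h)\ge-v/\eta$ for all $h\le H$.*

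*Proof.* A union bound over the $Hn$ noise coordinates gives $L\|\varepsilon_h\|_2\le m_0$ for all $h$, with probability at least $1-\delta_s$. Then $h^s(x_{h+1})\ge(1-\eta)h^s(x_h)-v$, and induction applies. ∎

### 2.3 Learning Objective

The margin ranges over an interval $\mathcal I=[m_-,m_+]$. After rescaling $h^s$, we take its length to be $1$. The benchmark and the regret over $T\ge2$ episodes are
$$J^\star(m)=\inf\{J(\pi): s(z_h)\ge m\text{ a.s. for all }h\},$$
$$\mathrm{Regret}_T=\sum_{t<T}\sum_{h<H}c(z_h^t)-TJ^\star(m).$$
The infimum is over all policies, so our upper bounds also hold against any smaller class.

The learner knows $T$, $m$, a tolerance $v\in[0,1]$, and a set $\mathtt{Ball}_0$ containing $W^\star$.

**Definition 1.** A learner is *$v$-compliant* if, whichever $W\in\mathtt{Ball}_0$ is the true parameter, with probability at least $1-1/T$ it has $s_W(z_h^t)\ge m-v$ for all $t$ and $h$.

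*Exact safety* means $v=0$, so that learner and benchmark obey the same inequality. The guarantee of [10] corresponds to $v=L\epsilon$.

## 3 Algorithm and Analysis

### 3.1 Calibrated Model and Exact Safety Guarantee

**Assumption 1 (Calibrated model).** $\mathtt{Ball}_0$ is compact, and each $W\in\mathtt{Ball}_0$ satisfies $\|W\|_2\le C_1$ and $\sup_z\|(W-W^\star)\phi(z)\|_2\le\epsilon$, where $0<L\epsilon\le1$.

**Assumption 2 (Backup controller).** Some Borel map $\pi_b$ satisfies $s_W(x,\pi_b(x))\ge m_+$ for all $x$ and all $W\in\mathtt{Ball}_0$.

The first is the calibration assumption of [10]. The second says that the barrier is valid throughout $\mathcal I$, and it holds if some controller has true slack at least $m_++L\epsilon$. It implies that $J^\star:\mathcal I\to[0,H]$ is finite and nondecreasing. Both are assumed from now on.

From the transitions $(z,x')$ observed before episode $t$, form
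$$\Sigma_t=HI+\sum\phi(z)\phi(z)^\top,\qquad \overline W_t=\sum\big(x'-\hat f(z)\big)\phi(z)^\top\Sigma_t^{-1},$$
$$\mathtt{Ball}_t=\mathtt{Ball}_0\cap\{W:\|(W-\overline W_t)\Sigma_t^{1/2}\|_2\le\beta\}.$$
If this intersection is empty, use $\mathtt{Ball}_0$ instead. The constants are
$$\beta=\sqrt HC_1+\bar\sigma\sqrt{8n\ln5+4r\ln(1+T)+8\ln T},\qquad \chi=(1+\sqrt2\beta/\underline\sigma)^2.$$

> **Algorithm 1: Certified Planning with a Quadratic Bonus**
>
> **Input:** margin $m$, tolerance $v$, bonus weight $\Lambda>0$.
>
> For $t=0,\dots,T-1$:
> 1. Set $\mathcal Z_t=\{z:\min_{W\in\mathtt{Ball}_t}s_W(z)\ge m-v\}$.
> 2. Choose any $W_t\in\mathtt{Ball}_t$.
> 3. Among policies that a.s. stay in $\mathcal Z_t$, choose $\pi_t$ minimizing, to within $1/T$,
> $$\mathbb E^\pi_{W_t}\sum_{h<H}\Big[c(z_h)-2\chi\Lambda\|\phi_h\|^2_{\Sigma_t^{-1}}\Big].$$
> 4. Execute $\pi_t$ and update the confidence set.

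The backup controller makes step 3 feasible. As in [9, 10], we assume a planning oracle, whose choices we take to be measurable. Pairing a pessimistic constraint with an enlarged bonus is an established design [3, 11, 19]. What is new is the proof that it works without geometric assumptions.

**Proposition 2 (Safety at every margin).** *Algorithm 1 is $v$-compliant for every $m\in\mathcal I$ and every $\Lambda>0$.*

The proof is in Appendix A. Thus an exceptional margin can harm performance, but not safety.

### 3.2 Regret outside the Exceptional Margins

**Theorem 1 (Regret on a fixed system).** *Fix the system and $v$. There is a set of margins, consisting of at most $r$ intervals of length $(L\epsilon-v)_+$ and a null set, such that at every other $m\in\mathcal I$, Algorithm 1 with $\Lambda=\sqrt T$ satisfies*
$$\mathbb E[\mathrm{Regret}_T]\le O\big(\sqrt T\ln^7T\big).$$
*The implied constant depends on the system, $m$ and $v$.*

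The proof (Appendices B–D) compares the learner with one near-optimal policy $p_y$ for each margin $y$. Calibration certifies $p_y$ when $y\ge m-v+L\epsilon$. If the bonus no longer attracts the learner to a certified policy, then that policy's features have been measured accurately. This certifies $p_y$ for smaller $y$, unless $p_y$ uses a direction that the policies just above it do not. A determinant argument shows that few values of $y$ have this property.

The main difficulty is that data control the *average* error along a policy, whereas certification needs a bound on *every* trajectory. We bridge the two by switching to the backup on outlying trajectories. Quantifying this step gives a bound with explicit constants.

**Theorem 2 (Regret uniformly over systems).** *Let $\kappa\in(0,1)$, $a=\max\{v,T^{-1/3}\}$ and $\Lambda=\sqrt{T/a}$. Outside a set of margins of measure at most*
$$\kappa+O\!\left(rL\epsilon\,\frac{\ln(rHT)}{\ln(2+L\epsilon/a)}\right), \tag{3}$$
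*Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}_T]\le\widetilde O\!\left(\frac{H^2L^2\beta^2r^3}{\kappa^2}+\frac H\kappa+\chi^2r+\chi H^2\right)\min\Big\{T^{2/3},\sqrt{T/v}\Big\}.$$
*Here $O$ hides an absolute constant, and $\widetilde O$ also hides powers of $\ln(rHT)$.*

The proof is in Appendix E. For $v=0$ and $T\ge\max\{rH,(L\epsilon)^{-6}\}$, the measure (3) is $\kappa+O(rL\epsilon)$.

## 4 Results

We test the sharpness of these bounds analytically on three control-affine systems with linear barriers. Each has $W^\star=0$ and noise $\mathcal N(0,\sigma^2I)$, for any fixed $\sigma\in(0,1]$. The lower bounds also apply to randomized learners.

### Hidden Actions and an Unknown Offset

**Theorem 3 (Sharpness of Theorem 1).**

*(a) Let $rL\epsilon\le1$ and $v<L\epsilon$. There are a system and a set of margins of measure $r(L\epsilon-v)$ at which every $v$-compliant learner has $\mathbb E[\mathrm{Regret}_T]\ge T/r-2$.*

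*(b) There is a system on which, for all large $T$ and at every margin, every $0$-compliant learner has $\mathbb E[\mathrm{Regret}_T]\ge\sigma\sqrt T/8-1$.*

*Proof.* Both systems have $n=H=1$.

(a) Let $h^s(x)=Lx$, $\mathcal U=\{0,e_1,\dots,e_r\}$, $\phi(x,u)=u$, $\mathtt{Ball}_0=[-\epsilon,0]^r$ and
$$\hat f(x,u)=(1-\eta)x+m_+/L-\epsilon\sum_k(k-1)u[k].$$
The backup action $0$ has cost $1$. Action $e_k$ has cost $1-k/r$ and true slack $y_k=m_+-(k-1)L\epsilon$.

Take $m$ in one of the $r$ disjoint intervals $(y_k-L\epsilon+v,\,y_k]$, so that $J^\star(m)=1-k/r$. Under $W'=-\epsilon e_k^\top$, each of $e_k,\dots,e_r$ has slack below $m-v$. Under $W'$ the learner therefore never uses them, with probability at least $1-1/T$. The two systems agree on all other actions, so this event has the same probability under $W^\star$. The regret is at least $T/r$ on the event and at least $-T$ off it.

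(b) This is a standard two-point argument. Let $h^s(x)=x$, $\mathcal U=[0,2]$, $c=u/2$, $\phi\equiv1$, $\mathtt{Ball}_0=[-\epsilon,0]$ and $\hat f=(1-\eta)x+m_-+u$. The backup is $u=2$, and $J^\star(m)=(m-m_-)/2$.

Put $d=\sigma/(2\sqrt T)$, and suppose $d\le\epsilon$ and $T\ge4$. Under $W'=-d$, all inputs are at least $m-m_-+d$ with probability at least $1-1/T$. The divergence between the two laws is $Td^2/(2\sigma^2)=1/8$. By Pinsker's inequality the same event has probability at least $1/2$ under $W^\star$, and on it the regret is at least $Td/2$. The regret is negative with probability at most $1/T$, and is never below $-T$. ∎

Hence the worst-case measure of the margins at which linear regret is unavoidable is **exactly $r(L\epsilon-v)_+$** whenever $rL\epsilon\le1$. In particular, the tolerance $L\epsilon$ in [10] is the smallest that works at all margins.

### A Rare Shortcut

**Theorem 4 (Sharpness of Theorem 2).** *Let $10\max\{v,T^{-1/3}\}\le\epsilon\le1$. There is a system with $n=H=2$, $r=L=1$ and $C_1=\epsilon$ on which every $v$-compliant learner has*
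$$\mathbb E[\mathrm{Regret}_T]\ge\frac{\sigma}{102}\min\Big\{T^{2/3},\sqrt{T/v}\Big\}-4$$
*at a set of margins of measure at least $9/10$. If $v=0$, this holds at every margin.*

The system (Appendix F) offers a ladder of routes, with safer routes costing more. Each route occasionally presents a valuable shortcut. To certify the shortcut on the best route, the learner must pay for a safer route and wait for its shortcut to appear. The system depends on $T$, so there is no conflict with Theorem 1.

## 5 Conclusion

We determined how many barrier margins force a learner to choose between exact safety and low regret. Their measure is at most $rL\epsilon$, and can equal it. At all other margins, the $\sqrt T$ rate survives on each fixed system, while the best rate uniform over systems is $T^{2/3}$. We have not optimized the dependence of the regret on $r$, $n$ and $H$, which is larger than in [10]. Our lower bounds concern the barrier inequality, and do not address the weaker requirement that the state merely remain safe with high probability.

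# Appendix

Throughout, $\ell=m-v$, $\alpha=L\epsilon$ and $b=2L\beta$.

## A Proof of Proposition 2 and a Regret Decomposition

*Proof of Proposition 2.* We have $\overline W_t-W^\star=(-HW^\star+\sum\varepsilon\phi^\top)\Sigma_t^{-1}$. For a unit vector $w$, the self-normalized bound [1, Theorem 1] gives, with probability at least $1-\delta$ and for all $t$,
$$\Big\|\sum(w^\top\varepsilon)\phi\Big\|_{\Sigma_t^{-1}}^2\le\bar\sigma^2\Big(\ln\frac{\det\Sigma_t}{\det\Sigma_0}+2\ln\frac1\delta\Big).$$
For $t\le T$, the determinant ratio is at most $(1+T)^r$. Apply the bound with $\delta=5^{-n}/T$ on a $1/2$-net of the unit sphere of size at most $5^n$. An operator norm is at most twice the maximum over such a net. Hence, with probability at least $1-1/T$,
$$\|(W^\star-\overline W_t)\Sigma_t^{1/2}\|_2\le\beta \tag{4}$$
for all $t\le T$. Then every $z\in\mathcal Z_t$ has $s(z)\ge m-v$. The argument applies with any member of $\mathtt{Ball}_0$ as the true parameter. ∎

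A *probe* $p=(\pi,\tau)$ consists of a policy and a stopping time $\tau\in\{0,\dots,H\}$ of the state process. It follows $\pi$ at steps $h<\tau$ and $\pi_b$ afterwards. Write $J(p)$ for its cost, and let
$$M(p)=\mathbb E\sum_{h<\tau}\phi_h\phi_h^\top\preceq HI,$$
both under $W^\star$. A policy is a probe with $\tau=H$.

A probe has *level $y$* if a.s. $s(z_h)\ge y$ for all $h<\tau$. For $0\preceq Q\preceq I$, it is *$Q$-admissible* if a.s.
$$s(z_h)\ge\ell+\min\{\alpha,\ b\|\phi_h\|_Q\}\qquad\text{for all }h<\tau.$$
In particular, probes of level $\ell+\alpha$ are admissible for every $Q$. Define
$$\Delta(Q)=\inf_{p\ Q\text{-admissible}}\big\{J(p)-\Lambda\operatorname{tr}(QM(p))\big\}-J^\star(m),\qquad\Delta=\sup_{0\preceq Q\preceq I}\Delta(Q)_+.$$

**Lemma 1.** *Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}_T]\le T\Delta+6\chi^2r\Lambda\ln(1+T)+\frac{\chi H^2T}{2\Lambda}+H+1.$$

*Proof.* Fix $t$ and a past for which (4) holds. Every $W\in\mathtt{Ball}_t$ has $\|(W-W^\star)\phi\|_2\le2\beta\|\phi\|_{\Sigma_t^{-1}}$. By (2) and Assumptions 1 and 2, every $\Sigma_t^{-1}$-admissible probe is feasible in step 3.

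Let $X_t=\sum_h\|\phi_h\|^2_{\Sigma_t^{-1}}$, which lies in $[0,1]$. For a policy $\pi$, let $P,P'$ be its trajectory laws under $W^\star,W_t$, and let $g,g'$ be the corresponding means of $X_t$. The chain rule gives
$$\mathrm{KL}(P\|P')\le2\beta^2g/\underline\sigma^2,\qquad \mathrm{KL}(P'\|P)\le2\beta^2g'/\underline\sigma^2.$$
By the triangle inequality in $L^2$, $(\sqrt g-\sqrt{g'})^2\le\int(\sqrt{dP}-\sqrt{dP'})^2$, and this integral is at most either divergence. Therefore $g/\chi\le g'\le\chi g$.

By Pinsker's inequality, the expected costs under $P$ and $P'$ differ by at most $H\sqrt{\chi g}\le\Lambda g+\chi H^2/(4\Lambda)$. So the objective $F$ in step 3 satisfies
$$J(\pi)-3\chi^2\Lambda g(\pi)-\frac{\chi H^2}{4\Lambda}\ \le\ F(\pi)\ \le\ J(\pi)-\Lambda g(\pi)+\frac{\chi H^2}{4\Lambda}.$$
Apply the left inequality to $\pi_t$. Apply the right one to admissible probes, for which $g(p)\ge\operatorname{tr}(\Sigma_t^{-1}M(p))$. This yields
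$$J(\pi_t)-J^\star(m)\le\Delta+3\chi^2\Lambda g(\pi_t)+\frac{\chi H^2}{2\Lambda}+\frac1T.$$
Along the executed trajectories, $\det\Sigma_{t+1}\ge(1+X_t)\det\Sigma_t$, so $\sum_tX_t\le2r\ln(1+T)$. Now sum over $t$ and take expectations. Failure of (4) contributes at most $H/T$ per episode. ∎

## B Removing Outlying Trajectories

Call a probe *$(C,\lambda)$-regular* if a.s. $\phi_h\phi_h^\top\preceq C(M(p)+\lambda I)$ for all $h<\tau$. For such a probe and every $Q\succeq0$,
$$\|\phi_h\|_Q^2\le C\operatorname{tr}\big(Q(M(p)+\lambda I)\big)\qquad(h<\tau). \tag{5}$$
Part (a) below adapts the outlier removal of Dunagan and Vempala [7] to stopping times.

**Lemma 2.** *Let $y\in\mathcal I$.*

*(a) For all $C>0$ and $\lambda\in(0,1]$, there is a $(C,\lambda)$-regular probe of level $y$ with*
$$J(p)\le J^\star(y)+\lambda+Hr\ln(1+H/\lambda)/C.$$

*(b) There is a finite $C(y)$ such that, for every $\lambda\in(0,1]$, some $(C(y),\lambda)$-regular probe of level $y$ has $J(p)\le J^\star(y)+\lambda$.*

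*Proof.* (a) Take a policy $\pi$ of level $y$ with $J(\pi)\le J^\star(y)+\lambda$. On its trajectory, set $\tau_0=H$ and $A_j=M(\pi,\tau_j)+\lambda I$. Let $\tau_{j+1}$ be the first $h<\tau_j$ with $\|\phi_h\|^2_{A_j^{-1}}>C$, or $\tau_j$ if there is none. Concavity of $\ln\det$ gives
$$\ln\det A_j-\ln\det A_{j+1}\ge\operatorname{tr}\big(A_j^{-1}(A_j-A_{j+1})\big)\ge C\,\mathbb P(\tau_{j+1}<\tau_j).$$
Since $\lambda I\preceq A_j\preceq(H+\lambda)I$, the stopping time $\tau=\lim_j\tau_j$ has $\mathbb P(\tau<H)\le r\ln(1+H/\lambda)/C$. This gives the cost bound. If $h<\tau$, then $\phi_h\phi_h^\top\preceq CA_j$ for every $j$. Regularity follows because $A_j\to M(\pi,\tau)+\lambda I$.

(b) Take policies $\pi_i$ of level $y$ with $J(\pi_i)\to J^\star(y)$. After passing to a subsequence, $M(\pi_i)\to M$. Let $P$ project orthogonally onto the range of $M$, and choose $\rho\in(0,1]$ with $M\succeq\rho P$. Then $\mathbb E^{\pi_i}\sum_h\|(I-P)\phi_h\|_2^2\to0$.

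Given $\lambda$, let $p_i$ stop $\pi_i$ at the first $h$ with $\|(I-P)\phi_h\|_2^2>\lambda$. By Markov's inequality, the probability of stopping early tends to zero. Hence $J(p_i)\to J^\star(y)$ and $M(p_i)\to M$. For large $i$, every feature before the stop satisfies
$$\phi_h\phi_h^\top\preceq2P+2\lambda I\preceq\frac4\rho\Big(M+\frac\lambda2I\Big)\preceq\frac4\rho\big(M(p_i)+\lambda I\big).$$
Take $C(y)=4/\rho$, which does not depend on $\lambda$. ∎

## C Expanding the Certified Set

Call $m$ *$K$-flat* if $J^\star(y)-J^\star(m)\le K(y-m)$ for all $y\in\mathcal I$ with $y\ge m$. For $\lambda\in(0,1]$, let $D$ be the least positive integer with
$$2^D>\big((D+1)(1+H/\lambda)\big)^r. \tag{6}$$
Then $r\ln(1+H/\lambda)\le D=O(r\ln(2rH/\lambda))$.

**Lemma 3.** *Let $G\subseteq\mathcal I$. For each $y\in G$, let $p_y$ be a $(C,\lambda)$-regular probe of level $y$ with $J(p_y)\le J^\star(y)+\zeta$. Let $B\ge2$ and $a_0,\bar a>0$. Put $a_j=2^ja_0$, and let $N$ be the number of $j\ge0$ with $a_j<\bar a$. There is an open set $E\subset\mathbb R$, depending only on these data, with*
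$$|E|\le6\bar a+\frac{9D\bar a}{\max\{N,1\}}+\frac{3DN}B \tag{7}$$
*and the following property. Suppose that*

1. *$\ell\notin E$, $m$ is $K$-flat, and $a_0\ge4b^2CDKB/\Lambda$;*
2. *$0\preceq Q\preceq I$ and $\Delta(Q)>\zeta+r\lambda\Lambda$;*
3. *every $p_y$ with $y\ge\ell+\bar a$ is $Q$-admissible.*

*Then every $p_y$ with $y\ge\ell+a_0$ is $Q$-admissible.*

*Proof.* If $N=0$, take $E=\emptyset$. Otherwise let $A_y=M(p_y)+\lambda I$. Call $y\in G$ *$j$-novel* if some $Q'\succeq0$ satisfies
$$\operatorname{tr}(Q'A_y)>2^{j+1}D\,\sup\big\{\operatorname{tr}(Q'A_{y'}):y'\in G\cap[y+a_j,\,y+Ba_j]\big\},$$
where $\sup\emptyset=0$.

*Step 1: novel points are sparse.* This is an elliptical potential count, as in [1, 13]. Let $k_j=\lceil D/(j+1)\rceil\le D$. We claim that an interval of length $Ba_j$ contains at most $k_j$ points that are $j$-novel and pairwise at least $a_j$ apart.

Suppose that $y_0>\dots>y_{k_j}$ are such points, and put $S_i=A_{y_0}+\dots+A_{y_i}$. For $i\ge1$, the $i\le D$ earlier points lie in $[y_i+a_j,\,y_i+Ba_j]$. The witness $Q'$ for $y_i$ therefore has $\operatorname{tr}(Q'A_{y_i})>2^{j+1}\operatorname{tr}(Q'S_{i-1})$. So $S_{i-1}^{-1/2}A_{y_i}S_{i-1}^{-1/2}$ has an eigenvalue above $2^{j+1}$, and $\det S_i>2^{j+1}\det S_{i-1}$. It follows that $\det S_{k_j}>2^D\lambda^r$. Since $S_{k_j}\preceq(D+1)(H+\lambda)I$, this contradicts (6).

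*Step 2: the exceptional set.* Cover $\mathcal I$ by at most $1+1/(Ba_j)$ intervals of length $Ba_j$. In each, choose a maximal $a_j$-separated set of $j$-novel points, and let $Y_j$ be the union of these sets. Define
$$E=\bigcup_{j<N}\ \bigcup_{y\in Y_j}(y-3a_j,\ y).$$
Every $j$-novel point is at distance less than $a_j$ from $Y_j$. So if $\ell\notin E$ and $j<N$, the interval $[\ell+a_j,\ell+2a_j]$ contains no $j$-novel point. Moreover,
$$|E|\le3\sum_{j<N}a_j\Big(1+\frac D{j+1}\Big)+\frac{3DN}B.$$
This gives (7), because $a_{N-1}<\bar a$ and $\sum_{j<N}2^j/(j+1)\le3\cdot2^{N-1}/N$. The last inequality is checked directly for $N\le3$ and by induction afterwards.

*Step 3: descent through the scales.* Let $p_{y'}$ be $Q$-admissible, with $y'\ge\ell$. Condition 2 gives
$$J(p_{y'})-\Lambda\operatorname{tr}(QM(p_{y'}))-J^\star(m)>\zeta+r\lambda\Lambda.$$
Using $\operatorname{tr}Q\le r$, monotonicity of $J^\star$, flatness and $\ell\le m$, we get
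$$\Lambda\operatorname{tr}(QA_{y'})\le J^\star(y')-J^\star(m)\le K(y'-\ell). \tag{8}$$

We show by downward induction on $j$ that every $p_y$ with $y\ge\ell+a_j$ is $Q$-admissible. Condition 3 gives the case $j=N$. Assume the case $j+1$, and take $y\in G\cap[\ell+a_j,\ell+2a_j]$.

Each $y'\in G\cap[y+a_j,y+Ba_j]$ has $a_{j+1}\le y'-\ell\le2Ba_j$, so (8) applies to it. Since $y$ is not $j$-novel, (5) shows that the features of $p_y$ before its stop satisfy
$$b^2\|\phi_h\|_Q^2\le b^2C\cdot2^{j+1}D\cdot\frac{2KBa_j}\Lambda\le2^ja_0a_j=a_j^2.$$
Hence $s(z_h)\ge y\ge\ell+b\|\phi_h\|_Q$, and $p_y$ is $Q$-admissible. ∎

## D Proof of Theorem 1

On a fixed system, $b^2$ and $\chi$ are $O(\ln T)$. By Lemma 1, it suffices to show $\Delta=O(T^{-1/2}\ln^7T)$. If $v\ge\alpha$, every policy of level $m$ is admissible and $\Delta=0$. So assume $v<\alpha$.

*The $r$ intervals.* For $y\in\mathbb R$, let $V(y)$ be the span of the ranges of $M(p)$ over all probes of level $y$. The features of such a probe before its stop lie in $V(y)$ a.s. These subspaces decrease as $y$ grows.

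Put $y_k=\sup\{y:\dim V(y)\ge k\}$ for $1\le k\le r$. If $V(\ell+\alpha)\ne V(m)$, then $m\le y_k\le\ell+\alpha$ for $k=\dim V(m)$. After excluding the intervals $[y_k-(\alpha-v),\,y_k]$ for finite $y_k$, we may therefore assume $V(\ell+\alpha)=V(m)$.

Choose at most $r$ probes of level $\ell+\alpha$ whose matrices sum to at least $\rho P$, where $\rho>0$ and $P$ projects onto $V(m)$. This choice does not depend on $T$. These probes are admissible for every $Q$, so if $\Delta(Q)>0$, each has $\Lambda\operatorname{tr}(QM(p))\le H$. Every $\phi\in V(m)$ of norm at most $1$ then satisfies
$$b\|\phi\|_Q\le\omega_T:=b\sqrt{\frac{rH}{\rho\Lambda}}=O\big(T^{-1/4}\sqrt{\ln T}\big). \tag{9}$$

*The case $v>0$.* For large $T$ we have $\omega_T\le v$. If $\Delta(Q)>0$, then (9) makes every policy of level $m$ admissible, which forces $\Delta(Q)\le0$. Hence $\Delta=0$.

*The case $v=0$.* For integers $C\ge1$, let $G_C=\{y\in\mathcal I:C(y)\le C\}$. For each $C$ and each $i\ge2$, apply Lemma 3 on $G_C$ to the probes of Lemma 2(b), with
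$$\lambda=\zeta=4^{-i}/r,\qquad B=i^4,\qquad a_0=i^72^{-i/2},\qquad\bar a=2^{-i/5}.$$
Here $D=O(i)$ and $N\le i$. The resulting sets have $|E_{C,i}|=O(i2^{-i/5}+i^{-2})$, which is summable in $i$. Almost every $m\in\mathcal I$ has the following three properties:

- For each $C$, it lies in only finitely many $E_{C,i}$, by the Borel–Cantelli lemma.
- It is $K$-flat for some $K>0$, since the bounded monotone function $J^\star$ is differentiable almost everywhere.
- It is a Lebesgue density point of the closure of some $G_C$, since these closures cover $\mathcal I$.

Fix such $m$, $K$ and $C$, and let $2^{i-1}<T\le2^i$. For large $i$ we have $m\notin E_{C,i}$, $\omega_T\le\bar a$ and
$$4b^2CDKB/\Lambda=O(i^62^{-i/2})\le a_0.$$
By density, there is also some $y\in G_C\cap(m+a_0,\,m+2a_0)$.

Suppose $\Delta(Q)>2/T$. Then condition 2 of Lemma 3 holds, and (9) gives condition 3. So $p_y$ is $Q$-admissible, and
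$$\Delta(Q)\le J(p_y)-J^\star(m)\le\lambda+2Ka_0.$$
Therefore $\Delta\le2/T+2Ka_0=O(T^{-1/2}\ln^7T)$. ∎

## E Proof of Theorem 2

Set $\lambda=1/(rT^2)$, so that $D=O(r\ln(rHT))$, and let
$$K=\frac{10H}\kappa,\qquad B=\frac{6D\log_2T}\kappa,\qquad C=\frac{a\Lambda}{4b^2DKB},\qquad\zeta=\lambda+\frac{HD}C.$$
Apply Lemma 3 to the probes of Lemma 2(a), with $G=\mathcal I$, $a_0=a$ and $\bar a=\alpha$. Condition 3 holds for every $Q$. We have $N\le\log_2T$ and $\max\{N,1\}\ge\frac12\log_2(2+\alpha/a)$.

A margin that is not $K$-flat is the left endpoint of an interval on which $J^\star$ grows by more than $K$ times the length. By the Vitali covering lemma, the fivefold enlargements of a disjoint subfamily of these intervals cover all such margins. Since $J^\star$ grows by at most $H$ in total, this cover has measure at most $5H/K=\kappa/2$.

Exclude these margins, those with $m-v\in E$, and those with $m>m_+-\alpha$. By (7), the excluded measure is bounded by (3).

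For any remaining $m$, the point $y=\max\{m,\ \ell+\min\{a,\alpha\}\}$ lies in $\mathcal I$, and $y-m\le a-v$. If $\Delta(Q)>\zeta+r\lambda\Lambda$, then $p_y$ is $Q$-admissible, by Lemma 3 when $a\le\alpha$ and by calibration otherwise. Consequently
$$\Delta\le\zeta+r\lambda\Lambda+K(a-v).$$
Since $T/a=\Lambda^2$ and $T(a-v)\le\Lambda\le T$, we obtain
$$T\Delta\le2+\big(4Hb^2D^2KB+K\big)\Lambda.$$
Insert this into Lemma 1, and use $T/\Lambda\le\Lambda=\min\{T^{2/3},\sqrt{T/v}\}$. ∎

## F Proof of Theorem 4

*The system.* Put
$$d=10\max\{v,T^{-1/3}\},\qquad \bar k=\lfloor1/d\rfloor,\qquad q=\sigma/\sqrt{dT}.$$
Then $d\le\epsilon\le1$, $T\ge1000$ and $q\le d/30$. For $\xi\sim\mathcal N(0,\sigma^2)$, choose $\theta$ with $\mathbb P(0\le\xi\le\theta)=q$. Choose $R>\theta$ so large that
$$\gamma:=\mathbb P(|\xi|\ge R-\theta)\le\sigma^2/(8T).$$
For $0\le j\le\bar k$, let $O_j=[jR,\,jR+\theta]$, and let $O=\bigcup_jO_j$. Let $\psi$ be a Lipschitz function equal to $jd$ on $O_j$.

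Take $h^s(x)=x[1]$, $x_0=(1,-R)$ and $\mathcal U=\{(j,0):0\le j\le\bar k\}\cup\{(0,1)\}$. Define
$$\hat f(x,u)=\big((1-\eta)x[1]+m_+-d\,u[1]-\psi(x[2])\,u[2],\ \ R\,u[1]\big),$$
$$\phi(x,u)=u[2]\,\mathbf 1\{x[2]\in O\},\qquad\mathtt{Ball}_0=\{(w,0)^\top:-\epsilon\le w\le0\}.$$
The cost is $(\bar k-u[1])d$ at $x_0$, and $(1-u[2])\mathbf 1\{x[2]\in O\}$ at every other state. The backup action is $(0,0)$.

Call $u_0[1]$ the *route* of an episode, and call the action $(0,1)$ the *shortcut*. Action $(j,0)$ has slack $y_j=m_+-jd$. Route $j$ leads to $O_j$ with probability $q$, and to the rest of $O$ with probability at most $\gamma$. In $O_j$, the shortcut has slack $y_j+w$ and saves one unit of cost.

*The margins.* Given $m$, let $k$ satisfy $y_k-d<m\le y_k$. Assume that $m-v>y_k-d$. This holds at a set of margins of measure at least $1-v/d\ge9/10$, and at all margins if $v=0$.

Taking route $k$ and using the shortcut exactly in $O_k$ shows that $J^\star(m)\le(\bar k-k)d+\gamma$. Call an episode's cost minus $(\bar k-k)d$ its *excess*. Let $P$ and $P'$ be the laws of the interaction for $w=0$ and $w=-d$.

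Let $\mathcal E$ be the event that no route $j>k$ is ever used. Compliance gives $P(\mathcal E)\ge1-1/T$. On $\mathcal E$ every excess is nonnegative, and the total excess is always at least $-T$. Hence $\mathbb E[\mathrm{Regret}_T]\ge-2$. We will prove that $\mathbb E[\mathrm{Regret}_T]\ge qT/32-4$, so we may assume $qT\ge64$.

*Certification is expensive.* Let $n_*=\lfloor\sigma^2/(8qd^2)\rfloor=\lfloor qT/(8d)\rfloor\le T/8$. Halt the learner just before it does either of the following:

1. begins its $(n_*+1)$-th episode on a route $j<k$;
2. takes the shortcut in some $O_j$ with $j\ge k$.

Let $\mathcal A$ be the event that it halts for the second reason. That shortcut has slack below $m-v$ when $w=-d$, so $P'(\mathcal A)\le1/T$.

Before the halt, the two systems differ only on shortcuts taken in some $O_j$ with $j<k$. The expected number of these is at most $n_*q+T\gamma$. The divergence between the halted laws is therefore at most
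$$(n_*q+T\gamma)\,\frac{d^2}{2\sigma^2}\le\frac18.$$
Pinsker's inequality gives $P(\mathcal A)\le1/4+1/T\le1/2$.

*Forgoing the shortcut is also expensive.* Let $S$ count the visits to $O_k$ in the first $\lceil T/2\rceil$ episodes on route $k$, padded with independent Bernoulli$(q)$ variables if there are fewer such episodes. Routes are chosen before the noise is drawn, so $S$ is binomial with mean at least $qT/2$. Chebyshev's inequality gives $P(S<qT/4)\le8/(qT)\le1/8$.

Thus $\mathcal E\cap\mathcal A^c\cap\{S\ge qT/4\}$ has probability at least $1/4$. On this event there are two cases.

- The learner uses routes $j<k$ more than $n_*$ times. Its total excess is then at least $(n_*+1)d\ge qT/8$.
- The learner never halts. It then uses route $k$ at least $\lceil T/2\rceil$ times and never takes the shortcut in $O_k$, so its total excess is at least $S\ge qT/4$.

It follows that $\mathbb E[\mathrm{Regret}_T]\ge qT/32-2$. Finally,
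$$qT=\frac\sigma{\sqrt{10}}\min\Big\{T^{2/3},\sqrt{T/v}\Big\},$$
and $32\sqrt{10}<102$. ∎
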